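# ℓ₀ Regularization Makes the Item Response Likelihood Approximable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ideal points are commonly estimated by running an alternating algorithm on a nonconvex likelihood, with no assurance that the result is near the best fit. The $\ell_0$-regularized item response model of Seo, Lim, Lee and Park (2025) appears to make this worse, because it also searches over all sets of protest votes. We prove that it makes the problem easier. In one dimension, for every fixed penalty $\lambda$ and every $\varepsilon>0$, a deterministic polynomial-time algorithm minimizes the penalized negative probit log-likelihood to within a factor $1+\varepsilon$. This holds for every complete roll call matrix, with no bound on the parameters. Without the penalty, no such algorithm exists unless P = NP. A bounded number of protest votes per bill suffices for this hardness, which persists when $\lambda$ grows like the square root of the logarithm of the number of votes.

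## 1 Introduction

Ideal point estimates are the standard quantitative description of a legislature. Many are obtained from the two-parameter probit item response model, fitted by simulation (Clinton, Jackman and Rivers, 2004) or by the EM algorithm (Imai, Lo and Olmsted, 2016). This model is sensitive to protest votes. A committed progressive who occasionally opposes her own party's bills can be scaled as a moderate.

Seo, Lim, Lee and Park (2025) address this by giving every vote a shift parameter and penalizing the number of nonzero shifts. In the 116th U.S. House, their method moves Alexandria Ocasio-Cortez from quantile 0.475 of the chamber to quantile 0.032. Their fit is computed by a local iteration, and they report that its starting point matters. With revisions of this size at stake, one would like to know whether the best fit can be computed at all, and what robustness costs in computation.

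We answer both questions for the likelihood, that is, with flat priors on the ideal points and bill parameters. The regularized likelihood has a polynomial-time approximation scheme for every fixed penalty (Theorem 1). The conventional likelihood has none unless P = NP (Theorem 2). Thus protest votes are a computational obstacle for the conventional model as well as a source of bias, and the $\ell_0$ penalty removes the obstacle. We know of no earlier approximation scheme or inapproximability theorem for these likelihoods.

Prior research covers neighboring problems. Convex relaxations estimate low-rank binary response models when the model is correct and its parameters are bounded (Davenport et al., 2014). For arbitrary data, Kenyon-Mathieu and Schudy (2007) and Karpinski and Schudy (2011) give approximation schemes for ranking in tournaments. Van Zuylen (2009) gives a 4-approximation for ranking in bipartite tournaments, which amounts to the one-dimensional error count of Poole (2000) when the direction of each bill is known. These objectives depend only on an ordering. A probit likelihood also depends on the distances between legislators, and different bills can be sensitive to distances of very different sizes. Cohen-Addad et al. (2024) handle real parameters in their scheme for $\ell_0$ low-rank approximation, but their constraints are equations, which a small sample can be used to solve.

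Our approach draws on exhaustive sampling (Arora, Karger and Karpinski, 1999), randomly shifted hierarchical partitions (Arora, 1998), a displacement bound in the spirit of Diaconis and Graham (1977), and the covering argument behind the Hardy–Littlewood maximal inequality. The main new step is a move that rewrites distances at one resolution while nearly preserving the fit of bills at all other resolutions. The hardness proof passes through a special weighted rank-one approximation problem. General problems of that kind were shown to be NP-hard by Gillis and Glineur (2011).

Section 2 reviews the model. Section 3 describes the algorithm, and Section 4 states the two main theorems. Section 5 treats two dimensions and Section 6 concludes. The main proofs are in Appendix A.

## 2 Preliminary: The ℓ₀-Regularized Model

There are $I$ legislators and $J$ bills, and every vote $y_{ij}\in\{0,1\}$ is observed. Put $s_{ij}=2y_{ij}-1$, and call $m_{ij}=\alpha_j+\beta_j\theta_i$ the *margin*. In the model of Seo et al. (2025), a yea has probability $\Phi(m_{ij}+\gamma_{ij})$. With the latent utilities integrated out and flat priors on $(\theta,\alpha,\beta)$, the negative log-posterior is, up to a constant,
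$$
\mathcal L_\lambda(\theta,\alpha,\beta,\Gamma)=-\sum_{i,j}\log\Phi\big(s_{ij}(m_{ij}+\gamma_{ij})\big)+\frac{\lambda^2}{2}\|\Gamma\|_0 . \tag{1}
$$
Write $\mathcal L_\lambda^*$ for its infimum. The value $\lambda=\infty$ means $\Gamma=0$, which is conventional joint maximum likelihood.

As in She and Owen (2011), optimizing the shifts truncates the loss:
$$
\inf_\Gamma\mathcal L_\lambda=\sum_{i,j}\rho(s_{ij}m_{ij}),\qquad \rho(t)=\min\{-\log\Phi(t),\,c\},\qquad c=\lambda^2/2 . \tag{2}
$$
If $c\le\log2$, then $\mathcal L^*_\lambda$ is $c$ times the least number of classification errors. For larger penalties, including the recommended $\lambda=3$, the spacing of the ideal points matters as well as their order.

A fit with loss below $\min(c,\log 2)$ classifies every vote correctly, and rescaling it drives the loss to zero. Hence
$$
\mathcal L_\lambda^*=0\quad\text{or}\quad \mathcal L_\lambda^*\ge\min(c,\log2). \tag{3}
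$$

## 3 Proposed Method

We replace $\rho$ by a step function (Section 3.1), show how to change the spacing locally (Section 3.2), and give a local search (Section 3.3). Throughout, we exchange yea and nay where necessary so that the set $Y_j$ of yeas on bill $j$ has size $\mu_j\le I/2$.

### 3.1 Step Losses and Compatible Curves

A *step loss* consists of rational breakpoints $b_1<\dots<b_L$, symmetric about zero, and integers $\ell_0,\dots,\ell_{L-1}\ge1$, $\ell_L=0$. The *level* of a margin is the number of breakpoints below it. At level $k$, a yea costs $\ell(1,k)=\ell_k$ and a nay costs $\ell(0,k)=\ell_{L-k}$. Parameters are *generic* if the $\theta_i$ are distinct, all $\beta_j\ne0$, and no margin is a breakpoint. Let $\mathrm{OPT}$ be the least total step loss of generic parameters.

The elements of $[I]=\{1,\dots,I\}$ are *positions*. A *curve* is a map $f:[I]\to\{0,\dots,L\}$ together with a direction in which it is monotone. Its *zone* is the interval $\{z:0<f(z)<L\}$. It is *sharp* if its zone is empty.

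A set of curves is *compatible* if there is one strictly increasing *scale* $\phi:[I]\to\mathbb R$ on which each curve is the level of some $\alpha+\beta\phi(z)$. Here the sign of $\beta$ must be the curve's direction, and breakpoints must be avoided. Dividing by $|\beta|$ turns these conditions into strict linear inequalities in $\phi$, $\alpha/|\beta|$ and $1/|\beta|$. Linear programming therefore tests compatibility and finds rational parameters of polynomial length.

A *state* is a bijection $i\mapsto x_i$ from legislators to positions, together with compatible curves $f_1,\dots,f_J$. States describe exactly the generic fits. If several legislators share a position, we separate their ideal points slightly and re-rank them. This gives a state with the same levels and directions.

### 3.2 Changing the Scale Locally

Given a state, choose disjoint intervals of $[I]$, called *segments*, and divide each into consecutive *blocks*. For each segment choose a *menu*: a compatible set of curves on its ordered set of blocks. Let $\bar z$ be the first position of the segment containing $z$, and let $\bar z=z$ outside the segments. Form the list $\mathcal M$ consisting of:

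1. all sharp curves;
2. the flattened curves $z\mapsto f_j(\bar z)$;
3. each $f_j$ whose zone lies in one block;
4. each menu curve, extended outside its segment by $0$ on one side and $L$ on the other, according to its direction.

**Lemma 1.** *The list $\mathcal M$ is compatible.*

Every bill can therefore choose from $\mathcal M$ independently of the others.

### 3.3 Local Search for the Regularized Model

We first guess most of the bill directions.

**Lemma 2.** *In polynomial time one can list at most $I$ vectors $\tau$ of bill directions with the following property. For any optimal state, some listed $\tau$ disagrees with it on a set of bills whose $\mu_j$ sum to at most $96\,\mathrm{OPT}$.*

Given $\tau$ and a large integer $M$, we add a small surcharge for departing from the guess:
$$
C_{ij}(f,z)=M\,\ell(y_{ij},f(z))+\mathbb I\{\text{direction of }f\ne\tau_j,\ f(z)>0\}.
$$
These costs are integers between $0$ and $\Lambda=1+M\max_k\ell_k$. The cost of a state is $F=\sum_{i,j}C_{ij}(f_j,x_i)$.

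For $\delta=2^{-g}$, with $g$ a positive integer, define the constants
$$
D=\frac{2g+1}{\delta},\quad B=2^D,\quad B'=B^{2/\delta},\quad T=\frac{2B'}{\delta^2},\quad t_1=2TB,\quad t_2=\Big(\frac{16L\Lambda t_1B'}{\delta}\Big)^2. \tag{4}
$$
A *move* is specified by:

- at most $2T$ segments, each with at most $B+1$ blocks and a menu;
- integers $b,r\in\{0,\dots,I\}$;
- at most $t_1$ *trigger* pairs $(i,z)$, or else the instruction to trigger every bill;
- $t_2$ *sample* pairs $(i_a,z_a)$.

A pair $(i,z)$ triggers bill $j$ if $C_{ij}(f_j,z)>0$. Bill $j$ is *active* if it is triggered, or if $f_j\notin\mathcal M$ and its zone has more than $b$ positions. The move has three steps.

1. Each active bill takes a curve $f\in\mathcal M$ minimizing
$$
\hat C_j(f)=\sum_iC_{ij}(f,x_i)+\frac r{t_2}\sum_{a=1}^{t_2}\big\{C_{i_aj}(f,z_a)-C_{i_aj}(f,x_{i_a})\big\}.
$$
2. Each inactive bill keeps $f_j$ if $f_j\in\mathcal M$. Otherwise it *sharpens* $f_j$ by setting it to $0$ on its zone.
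3. Each legislator takes a cheapest position against the new curves, and the legislators are re-ranked.

The result is a state, by Lemma 1. The sample lets the bills anticipate a simultaneous relocation of $r$ legislators. The triggers limit the number of bills exposed to sampling error.

> **Algorithm 1.** Local search for a step loss.
>
> **Input:** a roll call matrix, a step loss, and constants $M,\delta$.
>
> 1. For each $\tau$ from Lemma 2, start from any state with sharp curves.
> 2. While some move lowers $F$, make that move.
>
> **Output:** the terminal state of least step loss, with parameters found by linear programming.

There are $I^{O(t_2)}$ moves for a given state, and each run makes at most $\Lambda IJ$ improvements. The running time is therefore polynomial.

## 4 Theory

We first give the guarantee for the regularized likelihood (Section 4.1), and then show that it fails for the conventional one (Section 4.2).

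### 4.1 Approximability with the Penalty

**Proposition 1.** *For every step loss and every $\varepsilon>0$, there are $M$ and $\delta$ such that Algorithm 1 returns step loss at most $(1+\varepsilon)\mathrm{OPT}$ on every roll call matrix.*

A step loss ignores correct votes with large margins. These can be so numerous that their small probit losses dominate the total. The next lemma removes them by stretching the scale. Let $\rho_A(t)=\rho(t)\,\mathbb I(t<A)$.

**Lemma 3.** *Fix $\lambda\in(0,\infty)$ and $\varepsilon>0$. For every sufficiently large rational constant $A$, generic rational parameters with total $\rho_A$-loss $\kappa$ can be converted in polynomial time into parameters with total $\rho$-loss at most $(1+\varepsilon)\kappa+\varepsilon$.*

**Theorem 1.** *Fix $\lambda\in(0,\infty)$ and $\varepsilon>0$. There is a deterministic algorithm, with running time polynomial in $I$ and $J$, that maps any $I\times J$ roll call matrix to rational parameters satisfying*
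$$
\mathcal L_\lambda(\hat\theta,\hat\alpha,\hat\beta,\hat\Gamma)\le(1+\varepsilon)\,\mathcal L^*_\lambda+\varepsilon . \tag{5}
$$

The proof is in Appendices A.1–A.5. By (3), the additive term matters only under perfect spatial voting, where the infimum is zero and is not attained. Nothing is assumed about the number, placement or coordination of protest votes. Because the error is relative, the guarantee remains informative when $\mathcal L_\lambda^*$ is a vanishing fraction of $IJ$.

### 4.2 Inapproximability without the Penalty

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm achieves (5) with $\lambda=\infty$ and $\varepsilon=\varepsilon_0$. The same holds for any rule $\lambda=\lambda(I,J)\ge a\sqrt{\log(IJ)}$ with a fixed $a>0$.*

The proof is in Appendix A.6. Each matrix constructed there becomes perfectly spatial after a bounded number of votes per bill are changed. Without truncation, each of these protest votes carries a loss of order $\log I$ that depends on the protester's exact position. The protest votes then dominate the likelihood and can encode a sparse graph. With a fixed penalty, a clear protest vote costs $c$ wherever the protester stands.

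Seo et al. (2025) relate $\lambda$ to the prior probability $\pi$ of a protest vote by $\lambda^2=2\log\{(1-\pi)/\pi\}$. In those terms, every fixed $\pi\in(0,1/2)$ admits an approximation scheme, and a polynomially small $\pi$ does not unless P = NP.

## 5 Multidimensional Extension

Theorem 1 does not extend to margins $\alpha_j+\boldsymbol\beta_j^\top\boldsymbol\theta_i$ with $\boldsymbol\theta_i\in\mathbb R^2$. This follows directly from a known result: it is NP-hard to decide whether a $\pm1$ matrix has the form $\operatorname{sign}\langle \mathbf u_i,\mathbf v_j\rangle$ with vectors in $\mathbb R^3$ (see Bhangale and Kopparty, 2015).

**Proposition 2.** *In two dimensions, for each $\lambda\in(0,\infty]$, it is NP-hard to distinguish the two cases in (3).*

*Proof.* Multiply each row of the given matrix by its first entry. This does not affect whether a representation exists. In any representation we now have $\langle\mathbf u_i,\mathbf v_1\rangle>0$. After rescaling the rows and changing basis, $\mathbf u_i=(1,\boldsymbol\theta_i)$. So a representation exists exactly when $\mathcal L^*_\lambda=0$. ∎

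## 6 Conclusion

In one dimension, a fixed $\ell_0$ penalty turns a likelihood that is hard to approximate into one that can be approximated to any fixed relative accuracy. This gives a computational reason for the penalty, in addition to robustness.

The results have limits. The exponent in Theorem 1 is far too large for practical use, so we report no simulations. The guarantee concerns the objective, not the distance to true ideal points. It assumes complete data, although filling in a missing vote changes (2) by at most $c$. It also uses flat priors, whereas Seo et al. (2025) place Gaussian priors on $\theta$, $\alpha$ and $\beta$. We leave open the case of proper priors, and whether the exponent can be made independent of $\varepsilon$.

## Appendix A: Proofs of the Results in the Main Text

### A.1 Proof of Lemma 1

Let $\phi$ be a scale for the current state. On each segment let $p(z)$ be a scale for its menu, constant on blocks, and let $p=0$ elsewhere. For small $\xi>0$, the function
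$$
\phi'(z)=\phi(\bar z)+\xi p(z)+\xi^2\phi(z)
$$
is strictly increasing. Sharp curves are realized on any scale. Since $\phi'(z)\to\phi(\bar z)$ as $\xi\to0$, the old bill parameters realize the flattened curves.

Take a segment with first position $z_0$. The affine image $(\phi'-\phi(z_0))/\xi$ tends to $p$ on the segment, to $-\infty$ on its left and to $+\infty$ on its right. This realizes the extended menu.

Take a block of that segment, on which $p=p_0$. The affine image $(\phi'-\phi(z_0)-\xi p_0)/\xi^2$ equals $\phi$ on the block, and tends to $-\infty$ on its left and $+\infty$ on its right. This realizes each $f_j$ with a nonempty zone inside the block. Only finitely many strict inequalities are involved, so one $\xi$ satisfies them all. ∎

### A.2 Proof of Lemma 2

Fix an optimal state with directions $\tau^*_j\in\{\pm1\}$. Let $E_j$ count the votes on bill $j$ with positive step loss, so that $\sum_jE_j\le\mathrm{OPT}$. Let $S_j$ be the set of legislators at positive level. It is an initial or final part of the ranking, according to $\tau_j^*$, and $|S_j\triangle Y_j|\le E_j$.

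Consider the $n$ bills with $2^k\le\mu_j<2^{k+1}$. Call one *clean* if $E_j<2^k/8$, and let $n_0$ be the number that are not clean. For clean $j,j'$ with the same direction, $S_j$ and $S_{j'}$ are nested, so $|Y_j\cap Y_{j'}|>\frac34 2^k$. For opposite directions,
$$
|S_j\cap S_{j'}|=(|S_j|+|S_{j'}|-I)_+\le E_j+E_{j'},
$$
so $|Y_j\cap Y_{j'}|<2^{k-1}$.

Define $a_j(j')=1$ if $|Y_j\cap Y_{j'}|\ge2^{k-1}$, and $a_j(j')=-1$ otherwise. Then $a_j(j')=\tau^*_j\tau^*_{j'}$ for clean pairs. Let $d$ be Hamming distance on this group, up to a global sign. We have $\sum_jd(a_j,\tau^*)\le2nn_0$.

Choose $j_0$ minimizing $\sum_jd(a_{j_0},a_j)$. By averaging and the triangle inequality, this sum is at most $4nn_0$, and hence $d(a_{j_0},\tau^*)\le6n_0$. So one of $\pm a_{j_0}$ errs on bills whose $\mu_j$ sum to at most $6n_02^{k+1}\le96\sum E_j$, the last sum being over the group.

There are at most $\log_2I$ groups. List all choices of their signs, giving bills with $\mu_j=0$ any direction. ∎

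### A.3 Random Windows and a Covering Lemma

Arrange $[I]$ on a circle. Choose $d\in\{0,\dots,D-1\}$ and a starting position, independently and uniformly, and put $v_k=2^{kD-d}$ for $k\ge0$. From the starting position, cut the circle into consecutive arcs of $\max(1,v_k)$ positions, the last possibly shorter. These are the *windows of tier $k$*. The partitions are nested, and tier 0 consists of single positions.

A window is a union of at most two maximal intervals of $[I]$, its *segments*. A segment of tier $k$ is a union of at most $B+1$ segments of tier $k-1$. Let $[z]_k$ be the first position of the tier-$k$ segment containing $z$. We use three facts.

- **(W1)** Given $d$, a fixed arc of $a$ positions fails to lie in one tier-$k$ window with probability at most $2a/v_k$. Indeed, there are at most $2I/v_k$ boundaries between distinct windows.
- **(W2)** A fixed interval $[t,t/\delta^2]$ contains some $v_k$ with probability at most $(2g+1)/D=\delta$.
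- **(W3)** If $h$ is monotone with values in $[0,H]$, then $\sum_z|h(z)-h([z]_k)|\le Hv_k$.

The *tier* of a number $w\ge1$ is the $k\ge1$ with $v_{k-1}\le w<v_k$. Suppose an arc has between $1$ and $w$ positions. Call it *good for $w$* if $v_{k-1}<\delta w$, $w<\delta v_k$, and it lies in one tier-$k$ window. By (W1) and (W2), this fails with probability at most $3\delta$.

**Lemma 4.** *Take finitely many points on a circle, with nonnegative weights, and finitely many arcs $Q$, each containing $n_Q\ge1$ of the points. For $0<\eta<1$, let $q_Q$ be the $\lceil\eta n_Q\rceil$-th largest weight in $Q$. Then fewer than $\eta n_Q$ points of $Q$ have weight above $q_Q$. The points that lie in some $Q$ and have weight below $\eta^2q_Q$ carry at most a fraction $2\eta$ of the total weight.*

*Proof.* The first claim is immediate. For the second, those of the points in question with weight above $t$ are covered by the arcs with $q_Q>t/\eta^2$. A minimal subcover covers no point three times. In each of its arcs, at least a fraction $\eta$ of the points have weight above $t/\eta^2$. So the cover contains at most $(2/\eta)\,\#\{\text{points of weight}>t/\eta^2\}$ points. Integrate over $t>0$. ∎

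### A.4 Proof of Proposition 1

Fix an optimal state $(x^*,f^*)$ and the guess $\tau$ supplied by Lemma 2. The surcharge on a wrongly guessed bill is $|S_j|\le\mu_j+E_j$. So this state has cost $F^*\le(M+97)\mathrm{OPT}$. Let $(x,f)$ be the terminal state for $\tau$, with cost $F$. We show that
$$
F-F^*\le1530\,\Lambda L^2\delta\,(F+F^*). \tag{6}
$$
The step loss of $(x,f)$ is at most $F/M$. Choosing $M$ large and then $\delta$ small therefore proves the proposition.

To prove (6), we divide the change from $(x,f)$ to $(x^*,f^*)$ into nearly independent pieces, and imitate each piece by a move.

**Step 1: Weights.** Let $e_i$ and $e_j$ count the cells of positive cost in row $i$ and column $j$ under $(x,f)$. Define $e_j^*$ likewise, and put $d_j=e_j+e_j^*$. Then $\sum_jd_j\le F+F^*$.

For $1\le k\le L$, the set $\{f_j\ge k\}$ is an initial or final part of $[I]$, according to the direction. Place a *mark* at the half-integer in $[\frac12,I+\frac12]$ separating it from its complement, and do the same for $f_j^*$. Thus bill $j$ has $2L$ marks, counted with multiplicity. Legislator $i$ has two marks, at $x_i$ and $x_i^*$.

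If $f_j$ and $f_j^*$ have the same direction, let $A_j$ be the set of positions between the extreme marks of $j$. Otherwise let $A_j=\{f_j>0\}\cup\{f_j^*>0\}$. In both cases $A_j$ is an arc of the circle containing both zones, and the two curves give equal cell costs outside it.

Let $n_i$ count the bill marks between $x_i$ and $x_i^*$. Define
$$
w_i=n_i+e_i,\qquad w_j=2|A_j|,\qquad W=\sum_iw_i+\sum_jw_j .
$$
We claim that
$$
W\le17L(F+F^*). \tag{7}
$$
Let $P_t$ and $P_t^*$ be the sets of the first $t$ legislators in the two rankings. A mark at $t+\frac12$ contributes $|P_t\triangle P_t^*|$ to $\sum_in_i$. The set of legislators at level at least $k$ on bill $j$ differs from $Y_j$ in at most $e_j$ members. In the optimal state it differs in at most $e_j^*$.

Suppose the directions agree, and by symmetry that they are decreasing. Every mark of $j$ then has $|t-\mu_j|\le d_j$, so $w_j\le4d_j$. For each mark,
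$$
|P_t\triangle P_t^*|\le|P_t\triangle Y_j|+|P_t^*\triangle Y_j|\le(2d_j+e_j)+(2d_j+e_j^*)=5d_j .
$$

Suppose the directions differ. One of them differs from $\tau_j$, and under that curve every yea has positive cost. Thus $\mu_j\le d_j$ and $w_j\le2(2\mu_j+d_j)\le6d_j$. Each mark has $\min(t,I-t)\le2d_j$, so it contributes at most $4d_j$.

Summing gives $W\le(10L+7)\sum_jd_j$, which implies (7).

**Step 2: Gains.** For a set $U$ of legislators and bills, give the members of $U$ their starred positions and curves, and leave the rest unchanged. The resulting curves need not be compatible, but the total cost is defined. Write it as $F-G(U)$. In such a hybrid, each position holds at most two legislators.

Each cell depends on one legislator and one bill, so
$$
G(U)=\sum_{u\in U}G(\{u\})+\sum_{i,j\in U}G_{ij},\qquad |G_{ij}|\le2\Lambda .
$$
The interaction $G_{ij}$ vanishes unless $i$ has a mark in $A_j$ and $j$ has a mark between $x_i$ and $x_i^*$. Call such a pair an *edge*. The number of edges at any legislator or bill is at most its weight.

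Draw the random windows. Bills with $w_j=0$ have sharp curves and do not affect $G$. Call any other bill *good* if $A_j$ is good for $w_j$, and *bad* otherwise. Leaving out a bad bill changes $G$ by at most $\Lambda w_j$. In expectation these changes total at most $3\Lambda\delta W$.

Assign each good bill to the window containing $A_j$ at the tier of $w_j$. A window $\nu$ of a given tier that receives $N_\nu\ge1$ bills is a *node*. From now on, edges involve only good bills.

**Step 3: Pieces.** Give each mark the weight of its owner, and apply Lemma 4 twice.

- Use the bill marks, the intervals between $x_i$ and $x_i^*$ with $n_i\ge1$, and $\eta=\delta$. This defines numbers $q_i$.
- Use the legislator marks, the nodes, and $\eta=1/B$. This defines numbers $q_\nu$.

If bill $j$ belongs to a tier-$k$ node $\nu$, then
$$
\text{fewer than }2v_k/B=2v_{k-1}\le2\delta w_j\text{ legislator marks in }\nu\text{ have weight above }q_\nu . \tag{8}
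$$

Delete edges $(i,j)$ in the following order, where $\nu$ denotes the node of $j$. The counts are expectations.

(a) Delete the edge if $w_j\notin[\delta^2q_i,q_i]$. By Lemma 4, this removes at most $(1+4L)\delta W$ edges.

(b) Delete it if $[\delta^2q_i,q_i]$ contains some $v_k$. By (W2), this removes at most $\delta W$. The remaining neighbors of $i$ now have a common tier. They therefore belong to at most two nodes, those containing $x_i$ and $x_i^*$.

(c) Delete it if $w_i\notin[q_\nu/B^2,q_\nu]$. By (8) and Lemma 4, this removes at most $2\delta W+4W/B\le6\delta W$.

(d) Delete it if $N_\nu<\delta w_i$. This removes at most $2\delta W$.

(e) Partition $(0,\infty)$ into *classes* $[h,B'h)$, with a uniform random shift on the logarithmic scale. Delete the edge if $w_i$ and $q_\nu$ fall in different classes. After (c), this has probability at most $\log(B^2)/\log B'=\delta$, so it removes at most $\delta W$.

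(f) For each tier and class $[h,B'h)$, list in circular order the nodes of that tier that have $q_\nu$ in the class and still have an edge. If there are at most $T$, they form one *run*. Otherwise, starting at a uniformly random node, cut the list into runs of $T$ nodes, the last possibly shorter. Delete all edges of any legislator adjacent to two runs.

To count the deletions in (f), note that each listed node has at least $\delta h$ bills, by (d). If a node lies strictly between $x_i$ and $x_i^*$, each of its bills has a mark between them. Since $n_i<B'h$, the two nodes of $i$ are at most $B'/\delta$ steps apart in the list. Each step is cut with probability at most $2/T$. So (f) removes at most $\delta W$ edges.

In all, at most $16L\delta W$ edges are deleted in expectation. Partition the legislators and good bills into *pieces* of three kinds:

- the bills of a run, with the legislators still adjacent to them;
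- the bills of an unlisted node;
- a single legislator with no remaining edge.

Every remaining edge lies within a piece. Therefore
$$
F-F^*\le\mathbb E\sum_{U}G(U)+35\Lambda L\delta W, \tag{9}
$$
where the sum is over pieces. A single legislator has $G(U)\le0$, because the move with no segments and no triggers does not lower $F$.

**Step 4: A move for each piece.** Let $U$ be any other piece. Let $k$ be its tier, $R$ its set of legislators, and $r=|R|$. Each member of $R$ has a mark in one of at most $T$ windows, so $r\le2Tv_k=t_1v_{k-1}$. Put $z_i=x_i^*$ for $i\in R$ and $z_i=x_i$ otherwise, and let $C_j(f)=\sum_iC_{ij}(f,z_i)$.

Define a random move as follows. Its segments are those of the nodes of $U$, and its blocks are the tier-$(k-1)$ segments within them. Each menu consists of the curves $f_j^*$ read at the first positions of the blocks. Take $b=\min(I,\lfloor v_{k-1}\rfloor)$.

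If $R$ is empty, trigger every bill. Then $\hat C_j=C_j$.

Otherwise let $[h,B'h)$ be the class of the run. Let the *pool* consist of the legislators with $w_i<B'h$ whose $z_i$ lies in a node of $U$. It has at most $t_1v_{k-1}$ members. Draw $t_1$ triggers $(i,z_i)$ uniformly from the pool, or none if it is empty. Draw $t_2$ sample pairs $(i,x_i^*)$ uniformly from $R$. All draws are independent.

Let $f_j'$ be the curve that the move selects. The *regret* of bill $j$ is $C_j(f_j')-C_j(f_j^*)$ if $j\in U$, and $C_j(f_j')-C_j(f_j)$ otherwise. The move ends with cost at most $\sum_jC_j(f_j')$, and this cannot be below $F$. Hence
$$
G(U)\le\text{the expected total regret of the move}. \tag{10}
$$
We bound the regret in three parts.

*Sampling error.* Order the pairs (vote, position) lexicographically. For any curve, the cell cost is a step function of this pair with at most $2L+1$ jumps, each of size at most $\Lambda$. The empirical distribution function of $t$ independent draws has uniform error above $u$ with probability at most $2e^{-2tu^2}$ (Massart, 1990). Its expected uniform error is thus at most $\sqrt{\pi/(2t)}$. Applying this to both sampled sums in $\hat C_j$ gives
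$$
2\,\mathbb E\sup_f|\hat C_j(f)-C_j(f)|\le\frac{16L\Lambda r}{\sqrt{t_2}}=\frac{\delta r}{t_1B'}\le v_{k-1}. \tag{11}
$$
Given the triggers, this bounds the expectation of $C_j(f_j')-\min_{\mathcal M}C_j$ for each active bill.

A pair $(i,z_i)$ triggers at most $e_i+n_i=w_i$ bills. So if $R\neq\emptyset$, at most $t_1B'h$ bills are triggered. Their sampling errors total at most $\delta hr\le\delta\sum_{i\in R}w_i$. Over all pieces this is at most $\delta W$. We omit the sampling errors of triggered bills from the next two bounds.

*Bills in $U$.* Here $v_{k-1}\le\delta w_j$. Either $f_j^*$ is sharp, or its zone lies in one segment. By (W3), the list $\mathcal M$ contains a curve of the same direction that differs from $f_j^*$ in at most $Lv_{k-1}$ positions. So an active bill has expected regret at most $(2\Lambda L+1)\delta w_j$.

For an inactive bill, sharpening costs at most $2\Lambda b\le2\Lambda\delta w_j$. Moreover $C_j(f_j)-C_j(f_j^*)$ is at most $\Lambda$ times the number of legislators with $z_i\in A_j$ and $C_{ij}(f_j,z_i)>0$. By (8), at most $2\delta w_j$ of them lie outside the pool. Suppose $p\ge1$ of them lie in a pool of size $P$. The bill is then untriggered with probability at most $e^{-t_1p/P}$, and
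$$
pe^{-t_1p/P}\le P/t_1\le v_{k-1}\le\delta w_j .
$$
Combining the cases, each $j\in U$ has expected regret at most $5\Lambda L\delta w_j$.

*Bills outside $U$.* If $f_j\in\mathcal M$, the regret is at most zero. Suppose $f_j\notin\mathcal M$. Then $f_j$ is not sharp, and it is nonconstant on some number $n_{Uj}\ge1$ of the segments. Its zone meets those segments and does not lie in a single tier-$(k-1)$ window. Let $a_j\le w_j/2$ be the size of the zone.

If the bill is inactive, then $a_j\le v_{k-1}$ and its regret is at most $2\Lambda a_j$. If it is active, it can sharpen or flatten its curve at cost at most $2\Lambda\min(a_j,n_{Uj}v_k)$. An active untriggered bill also has sampling error at most $v_{k-1}<a_j$, by (11). In every case the expected regret is at most
$$
3\Lambda\,n_{Uj}\min(w_j,v_k).
$$
Since $f_j$ is monotone, $\sum_Un_{Uj}\le L$ over the pieces of one tier. It remains to sum $\min(w_j,v_k)$ over the tiers at which this case occurs. Let $k_j$ be the tier of $w_j$.

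- If $j$ is good, its zone lies in its own node. Only tiers $k<k_j$ occur, and they sum to at most $2\delta w_j$.
- If $j$ is bad, the tiers $k\le k_j+1$ sum to at most $4w_j$. Their expected contribution is at most $12\delta w_j$.
- By (W1), given $d$, a tier $k\ge k_j+2$ occurs with probability at most $w_j/v_{k-1}\le B^{k_j+1-k}$. These tiers contribute at most $2\delta w_j$ in expectation.

So bill $j$ has expected regret at most $48\Lambda L\delta w_j$, summed over all pieces not containing it.

Adding the three parts to (9) and (10) gives $F-F^*\le(35+1+5+48)\Lambda L\delta W$. With (7), this proves (6). ∎

### A.5 Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Choose a rational $A_0>0$ such that $\rho=c$ on $(-\infty,-A_0]$. Choose $\delta=2^{-g}$ with $12c\delta\le\varepsilon\rho(A_0)$, and define $B$ by (4). Let $A>A_0$ satisfy $B\rho(A)\le c$.

Let $\phi(z)$ be the $z$-th smallest ideal point, and put $m_j(z)=\alpha_j+\beta_j\phi(z)$. Let $\kappa_j$ be the $\rho_A$-loss of bill $j$. Compute a rational $w_j$ with $\kappa_j\le\rho(A_0)w_j\le2\kappa_j$. The *core* $\{z:|m_j(z)|<A_0\}$ is an interval of at most $w_j$ positions. Draw the windows of Appendix A.3 and use the new scale
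$$
\phi_\xi(z)=\sum_{k=0}^{k^*}\xi^{-k}\phi([z]_k),
$$
where $k^*=O(\log I)$ bounds the tiers of all $w_j\ge1$. This scale is strictly increasing. We choose bill parameters and bound their losses as $\xi\to0$.

If the core is empty or is not good for $w_j$, send all margins to $\pm\infty$, preserving their signs. The limiting loss is $c$ times the number of misclassified votes. This is at most $\kappa_j$ for an empty core, and at most $cw_j$ in any case.

If the core is good, it lies in a segment $Q$ at the tier $k$ of $w_j$. The terms of $\phi_\xi$ with index at least $k$ are constant on $Q$. Call their sum $a$, and use the margin
$$
\alpha_j+\beta_j\xi^{k-1}(\phi_\xi(z)-a).
$$
Outside $Q$, this tends to $\pm\infty$ with the sign of $m_j(z)$. There the misclassified votes already cost $c$, and the loss of the others tends to zero.

On $Q$, the margin tends to $m_j([z]_{k-1})$. By (W3), applied to $\rho(m_j)$ and $\rho(-m_j)$, this rounding adds at most $2cv_{k-1}\le2c\delta w_j$. Restoring the tail on $Q$ adds at most $v_k\rho(A)\le B\delta w_j\rho(A)\le c\delta w_j$.

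A nonempty core fails to be good with probability at most $3\delta$. So the expected limiting loss of bill $j$ is at most $\kappa_j+6c\delta w_j\le(1+\varepsilon)\kappa_j$.

There are only $DI$ choices of windows, and we try them all. Since $\rho$ is Lipschitz and has a Gaussian tail, a rational $\xi$ of polynomial length brings the total loss within $\varepsilon/2$ of its limit. Evaluate each candidate to within $\varepsilon/4$ and keep the best. ∎

*Proof of Theorem 1.* Take $A$ from Lemma 3. The function $\rho$ is positive, continuous, and constant on $(-\infty,-A]$. Hence there are a step loss with $b_L=A$ and a constant $\omega>0$ such that, for every $t<A$ other than a breakpoint,
$$
\rho(t)\le\omega\,\ell_{\mathrm{level}(t)}\le(1+\varepsilon)\rho(t).
$$
Generic parameters are dense, so $\omega\,\mathrm{OPT}\le(1+\varepsilon)\mathcal L_\lambda^*$. Proposition 1 gives parameters with $\rho_A$-loss at most $(1+\varepsilon)^2\mathcal L^*_\lambda$. Lemma 3 converts them into parameters with $\rho$-loss at most $(1+\varepsilon)^3\mathcal L^*_\lambda+\varepsilon$.

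Evaluate each cell's probit loss to within $\varepsilon/(2IJ)$. Where the computed value exceeds $c$, assign a shift large enough to leave probit loss at most $\varepsilon/(2IJ)$. Then (1) exceeds (2) by at most $\varepsilon$. Rescaling $\varepsilon$ gives (5). ∎

### A.6 Proof of Theorem 2

There is an $\eta_0>0$ such that it is NP-hard to estimate the maximum cut $\mathrm{mc}$ of a graph with $n$ edges to within $\eta_0n$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). We reduce from this problem. We may assume that $n$ is large and that no vertex is isolated.

**Step 1: A function that favors opposite signs.** Put
$$
\psi(t)=9(1-t)^2+(1+t)^2=10(t-0.8)^2+3.6,\qquad \chi(t)=(1-t)^2+(1+t)^2 .
$$
For a positive integer $\kappa$ and $x,x'\in[-1,1]$, let $\Psi(x,x')$ be the minimum over $(v,u,v')\in[-1,1]^3$ of
$$
(1-xv)^2+(1-uv)^2+(1-uv')^2+(1-x'v')^2+\kappa\{\psi(v)+\psi(u)+\chi(v')\}. \tag{12}
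$$
Let $\Psi_0=\Psi(1,1)+\Psi(-1,-1)$. We claim that, for large $\kappa$,
$$
\Delta:=\Psi_0-\Psi(1,-1)-\Psi(-1,1)>0 .
$$

Replace $(1-xv)^2$ by $1-2xv+v^2$, and treat $(1-x'v')^2$ in the same way. The new minimum $\tilde\Psi$ equals $\Psi$ at the four corners. For large $\kappa$, uniformly in $x$ and $x'$, the Hessian $H$ in $(v,u,v')$ is positive definite on the cube, and the minimizer is close to the interior point $(0.8,0.8,0)$.

We have $\partial_x\tilde\Psi=-2v$ at the minimizer, and $H_{13}=0$. The implicit function theorem gives
$$
\partial_x\partial_{x'}\tilde\Psi=-4(H^{-1})_{13}=-\frac{4H_{12}H_{23}}{\det H}=-\frac{4(4uv-2)(4uv'-2)}{\det H}>0 .
$$
Integrating over the square proves the claim. Fix such a $\kappa$.

**Step 2: The legislature.** We will choose a large integer $\omega$, then a small $\eta>0$, and then a large integer $k\ge32/\eta^2$. Put $N=n^k$ and $q=9\kappa$. The legislators are:

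- a *center* of $N$ members;
- on each side, left and right, an *inner wing* of $n^2$ members, an *outer wing* of $n^2$ members, and $q$ *anchors*;
- *free* legislators, one for each vertex and two for each edge.

On each side consider three nested sets: the anchors, the anchors with the outer wing, and the anchors with both wings. For each of these six sets, include $n^2$ *order bills* on which exactly that set votes nay.

On every other bill, the nays are a base set together with some *protesters*. The base set of a *consensus* bill is empty. That of a *narrow* right bill is the right anchors and right outer wing. That of a *wide* right bill is the right anchors and both right wings. Left bills are defined symmetrically. Include the following bills.

(i) For each anchor, $\omega n$ wide bills of the opposite side, with that anchor as the only protester.

(ii) For each edge and each of its two vertices, $\omega$ consensus bills with that vertex as the only protester.

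(iii) For each edge $\{i,i'\}$, using its first free legislator $e$:

- a consensus bill with protesters $i$, $e$, $9\kappa$ right anchors and $\kappa$ left anchors;
- a consensus bill with protesters $i'$, $e$, $\kappa$ right anchors and $\kappa$ left anchors;
- $9\kappa$ narrow right bills and $\kappa$ narrow left bills, with $e$ as the only protester.

Add a second copy of (iii), using the edge's second free legislator and exchanging left and right.

Finally, add unanimous bills until $c=\lambda^2/2\ge10\log N$. Polynomially many suffice. Their losses can be made arbitrarily small, so we ignore them.

Let
$$
V=(8q\omega+\Psi_0)\,n-\Delta\cdot\mathrm{mc}.
$$
We show that, for any $\zeta>0$, the constants can be chosen so that for all large $n$,
$$
\big|\mathcal L_\lambda^*/\log N-V\big|\le\zeta n. \tag{13}
$$
Put the center at $0$, and write the margins of bills (i)–(iii) as $\alpha_j(1-v_j\theta_i)$.

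**Step 3: Upper bound.** First consider an idealized configuration. Put the vertices at $\pm1$ according to a maximum cut, the right anchors at $1$, and the left anchors at $-1$. Take $v_j=1$ on right bills and $v_j=-1$ on left bills. In (ii), let $v_j$ equal the protester's position. In (iii), choose the two consensus slopes and the position of $e$ to minimize (12), and use the reflected construction in the second copy.

Now sum $(1-v_j\theta_i)^2$ over all protest votes. Bills (i) give $8q\omega n$ and bills (ii) give zero. An edge with ends at $x,x'$ gives
$$
\Psi(x,x')+\Psi(-x,-x')=\Psi_0-\Delta\,\mathbb I(x\ne x').
$$
The total is $V$.

Next move the inner wings, outer wings and anchors to $\pm(1+\eta)$, $\pm(1+2\eta)$ and $\pm(1+3\eta)$. Put the cutpoints $1/v_j$ of wide and narrow bills at $\pm(1+\eta/2)$ and $\pm(1+3\eta/2)$. Divide each consensus $v_j$ by $1+4\eta$. The sum changes by $O(\omega\eta n)$, and the order bills can now be fitted with arbitrarily small loss.

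Take $\alpha_j=\sqrt{2\log N}$, and recall that $-\log\Phi(t)\le e^{-t^2/2}$ for $t\ge0$. The center costs at most $1$ per bill. Each of the other $O(n^2)$ non-protesters has signed margin at least $\eta\alpha_j/4$, and so costs at most $N^{-\eta^2/16}\le n^{-2}$. A protest vote costs at most $\{(1-v_j\theta_i)^2+o(1)\}\log N$. Hence
$$
\mathcal L_\lambda^*\le\{V+O(\omega\eta n)+o(n)\}\log N. \tag{14}
$$

**Step 4: Lower bound.** By (14), it suffices to consider fits whose loss (2) is below $n^2\log2$. We may give all members of the center, and all members of each wing, the cheapest ideal point held by any member of that group.

A vote with nonpositive signed margin costs at least $\log2$. So the center and the wings are correctly classified on every bill, and at least one copy of each order bill has no errors. Up to reflection, each side is therefore ordered outward as inner wing, outer wing, anchors. The center and the free legislators lie between the inner wings. Normalize the center to $0$ and the inner wings to $-1/r$ and $r$, for some $r>0$.

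Define $\alpha_*$ by $\Phi(-\alpha_*)=n^2/N$. Since $-\log\Phi(t)\ge\Phi(-t)$, the loss of the center forces $\alpha_j\ge\alpha_*$. Also,
$$
(1-2/k-o(1))\log N\le\alpha_*^2/2\le\log N .
$$
Using $-\log\Phi(-t)\ge t_+^2/2$ and $c\ge10\log N$, the total loss is at least $S\alpha_*^2/2$, where
$$
S=\sum_{\text{protest votes}}\min\{10,\ (1-v_j\theta_i)_+^2\}.
$$
We show that $S\ge V-o_\omega(1)\,n$. Here $o_\omega(1)$ tends to zero as $\omega\to\infty$, uniformly over graphs and fits. We may assume $S<V$.

Pair each right anchor, at $z>r$, with a left anchor, at $-z'<-1/r$. Wide left bills have $v_j<-r$, and wide right bills have $v_j>1/r$. So the pair's bills in (i) contribute at least
$$
\omega n\min\{10,\ (1+rz)^2+(1+z'/r)^2\}\ge8\omega n,
$$
because $(rz)(z'/r)>1$. Since $S<V$, each pair contributes at most $(8+\Psi_0/\omega)\,\omega n$. This forces $rz$ and $z'/r$ to be $1+o_\omega(1)$. As $r^2<rz$ and $r^{-2}<z'/r$, all wings and anchors lie within $o_\omega(1)$ of $\pm1$.

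It follows that the free ideal points lie within $o_\omega(1)$ of $[-1,1]$. Because the wings are correctly classified, so do the consensus slopes $v_j$. For the same reason, narrow right and left bills have $v_j=1+o_\omega(1)$ and $v_j=-1+o_\omega(1)$.

Cut the graph according to the signs of the vertices' ideal points, and consider one edge. If its bills in (ii) contribute at least $\Psi_0$, we use that bound. Otherwise both of its vertices lie within $o_\omega(1)$ of $\pm1$. Its bills in (iii) then contribute at least
$$
\Psi_0-\Delta\,\mathbb I(\text{the edge is cut})-o_\omega(1),
$$
by continuity of (12). Summing over anchor pairs and edges gives $S\ge V-o_\omega(1)\,n$.

Choosing $\omega$, then $\eta$, then $k$, and combining this bound with (14), proves (13).

**Step 5: Conclusion.** Take $\zeta=\Delta\eta_0/4$, and then choose $\varepsilon_0>0$ with $\varepsilon_0(8q\omega+\Psi_0+\zeta)\le\zeta$. Neither constant depends on the rule for $\lambda$. Suppose a polynomial-time algorithm achieves (5) with $\varepsilon=\varepsilon_0$. Evaluate its objective to within $1$ and divide by $\log N$. By (13), this estimates $V$ to within $3\zeta n$ for large $n$. With fixed rational approximations to $\Psi_0$ and $\Delta$, it estimates $\mathrm{mc}$ to within $\eta_0n$. The matrix has polynomial size, so P = NP. ∎
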